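# A BAI–YIN LAW FOR THE COLUMNS SELECTED BY L1-REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local rate and the tuning of the Inertial Iterative Soft-Thresholding Algorithm (I-ISTA) depend on the extreme eigenvalues of $A_E^TA_E$, where $E$ is the support of the $\ell_1$-regularized least-squares solution. Since $E$ is computed from $A$, the classical Bai–Yin law does not apply. We find the limits of both eigenvalues for every sensing matrix with i.i.d. centered entries of finite fourth moment, when the dimensions grow proportionally and the noise level and regularization parameter are fixed and positive. The limits do not depend on the law of the normalized entries. They are determined by an explicit quadratic and can lie strictly outside the Marchenko–Pastur interval. In particular, Rademacher and Gaussian matrices give I-ISTA the same limiting local rate. The proof couples matrices with different entry laws so that they act almost identically on data-dependent vectors.

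***Index Terms*—** LASSO, universality, extreme eigenvalues, inertial forward-backward splitting, compressed sensing.

## 1. INTRODUCTION

Given $A\in\mathbb R^{m\times n}$, measurements $y=Ax_0+e$ and $\gamma>0$, Problem $\ell_1$-LS is

$$\min_x\Big\{F(x)\triangleq\tfrac12\|y-Ax\|^2+\gamma\|x\|_1\Big\}.\tag{1}$$

Let $E$ be the support of a solution. Johnstone and Moulin [1] express the rate and the recommended parameters of I-ISTA through the extreme eigenvalues of $A_E^TA_E$ and their ratio $\kappa_E$. They suggest estimating these from the properties of $A$ and the sparsity level. Their two compressed sensing experiments use a Gaussian matrix and a matrix of random signs. For the same signal and noise, do these two matrices produce the same $\kappa_E$, and what is its value?

For columns chosen in advance, the Bai–Yin law answers both questions. For columns chosen by looking at $A$, the answer can depend on the entry law. Suppose we keep the $m/2$ columns whose first entries are largest in magnitude, breaking ties by index. With entries $\pm1/\sqrt m$ this is a fixed set, and the largest eigenvalue tends to a limit below 3. With $\mathcal N(0,1/m)$ entries, the first row alone makes that eigenvalue arbitrarily large as $n/m$ grows. A universal answer must therefore use the way in which (1) selects its columns.

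### 1.1. Contributions in this Paper

Under assumptions (A1)–(A2) below, we prove that the extreme eigenvalues of $A_E^TA_E$ converge in probability to explicit constants that are the same for all entry laws with a finite fourth moment (Theorem 5). At most one eigenvalue separates from each end of the Marchenko–Pastur interval, and both separations can occur.

We first identify the constants with a Wishart computation, which is available only for Gaussian entries. The main work is to remove Gaussianity. For this we prove a coupling theorem (Theorem 3) and show that the singular vectors of $A_E$ cannot concentrate on a small fraction of their coordinates (Theorem 4). We then deduce the limiting local rate and tuning of I-ISTA.

### 1.2. Notation

Limits are taken as $n\to\infty$, with $\delta=m/n$ and $\gamma>0$ fixed. We assume the following throughout.

- **(A1)** The entries of $\sqrt mA$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment. We call such a matrix *admissible*, and *bounded* if this law has bounded support. We write $G$ for the Gaussian one.
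- **(A2)** The vectors $x_0,e$ are deterministic, with $\sum_jx_{0,j}^4+\sum_ie_i^4=O(n)$ and $\|e\|^2/m\to\sigma^2>0$. The empirical law of $x_0$ converges weakly to that of a variable $X_0$ with $\mathbb P(X_0\ne0)>0$.

Random $x_0,e$ that are independent of $A$ and satisfy (A2) almost surely are covered by conditioning.

For an index set $T$, let $A_T$ be the column submatrix, and let $\lambda^T_{\min}=\lambda_1^T\le\dots\le\lambda^T_{|T|}=\lambda^T_{\max}$ be the eigenvalues of $A_T^TA_T$. Soft-thresholding at level $\theta$ is denoted $S_\theta$. "W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n$.

We write $a\approx a'$ for vectors if $\|a-a'\|=o_P(\sqrt n)$, and $T\approx T'$ for sets if $|T\triangle T'|=o_P(n)$. A sequence of random vectors $a$ is *tame* if for every $\eta>0$ there is $K$ with

$$\limsup_n\mathbb P\Big(\sum_ja_j^2\,1\{|a_j|>K\}>\eta n\Big)\le\eta .$$

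Equivalently, $\|a\|=O_P(\sqrt n)$ and for every $\eta>0$ there is $\epsilon>0$ with

$$\limsup_n\mathbb P\Big(\max_{|J|\le\epsilon n}\|a_J\|^2>\eta n\Big)\le\eta.\tag{2}$$

Tameness is preserved by sums and by $\approx$. For matrices with a fixed number of columns, both notions apply column by column.

## 2. PREVIOUS RESULTS

### 2.1. I-ISTA

The iteration studied in [1] is

$$x^{k+1}=S_{\tau\gamma}\big[x^k-\tau A^T(Ax^k-y)+\beta(x^k-x^{k-1})\big].\tag{3}$$

Under strict complementarity, a convergent run eventually becomes the heavy ball method with Hessian $A_E^TA_E$. The case $\beta=0$ is treated in [2]. These analyses take the spectrum of the Hessian as given.

### 2.2. Columns Chosen in Advance

We use the following facts [3, 4]. If $A$ is admissible, then $\|A\|\to1+\delta^{-1/2}$. If $T$ is deterministic and $|T|/m\to b\in(0,1)$, the empirical spectrum of $A_T^TA_T$ tends to the Marchenko–Pastur law on $[(1-\sqrt b)^2,(1+\sqrt b)^2]$, and its extreme eigenvalues tend to the endpoints. Off this interval, the Stieltjes transform $\Gamma$ of the law is given by

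$$\zeta=\Lambda(t)\triangleq(1+t)(1+b/t),\quad |t|>\sqrt b,\qquad \Gamma(\zeta)=-\frac1{t+b}.\tag{4}$$

Truncating, centering and rescaling the entries of $A$ gives a bounded admissible matrix $B$. Applying the norm limit to $A-B$ shows that, for any fixed $\eta>0$, we can arrange $\|A-B\|\le\eta$ w.h.p. We call $B$ a *truncation* of $A$.

### 2.3. Columns Chosen by the Data

Selection does not change the bulk of the spectrum. For bounded $B$, the average of a convex Lipschitz function of the singular values deviates from its mean by a fixed amount with probability at most $Ce^{-cn^2}$ [5]. The real and imaginary parts of $s\mapsto(s^2-\zeta)^{-1}$ are differences of such functions. A union bound over $2^n$ sets therefore gives, for any random $T$ with $|T|/m\to b$ in probability,

$$|T|^{-1}\operatorname{tr}(B_T^TB_T-\zeta I)^{-1}\to\Gamma(\zeta),\qquad\operatorname{Im}\zeta>0.\tag{5}$$

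A uniform law of this kind appears in [6]. It does not locate individual eigenvalues.

For Gaussian matrices, Bayati and Montanari [7] bound the smallest singular value of the selected columns away from zero. Also for Gaussian models, [8] finds the limiting spectral distribution of the Hessian at minimizers of smooth risks, [9] bounds a Hessian near data-dependent points, and [10] finds outliers caused by sequential selection in bandits.

### 2.4. Universality

Lindeberg's replacement method has given universality of optimal costs [11], of empirical laws of regularized estimators [12], and of minimum singular values restricted to fixed sets [13]. These statements do not control an extreme eigenvalue on a support that depends on the matrix. We use the same method inside Theorem 3. Describing a matrix by its action on bounded vectors is in the spirit of [14].

### 2.5. The Gaussian Solution

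Let $Z\sim\mathcal N(0,1)$ be independent of $X_0$. The system

$$\nu^2=\sigma^2+\tfrac1\delta\,\mathbb E\big(S_{\alpha\nu}(X_0+\nu Z)-X_0\big)^2,\qquad\gamma=\alpha\nu(1-b),\tag{6}$$

where $b\triangleq\delta^{-1}\mathbb P(|X_0+\nu Z|>\alpha\nu)$, has a unique solution $\alpha,\nu>0$ [7]. From now on $b\in(0,1)$ is this number and $\theta\triangleq\alpha\nu$.

**Theorem 1** ([7, Thm. 1.5], [15, Thms. 3.2, 3.3, F.1]). *Let $A=G$, let $x_0$ satisfy (A2), and let the noise be $\mathcal N(0,\sigma^2I)$, independent of $G$. Let $x^*$ solve (1), and put $z=y-Gx^*$ and $w=x^*+\theta G^Tz/\gamma$. Then, in probability, $|E|/m\to b$, $\|z\|^2/m\to\nu^2(1-b)^2$, and the empirical law of $(w_j,x_{0,j})$ tends to the law of $(X_0+\nu Z,X_0)$ in the 2-Wasserstein distance.*

In [15] the parameters are computed from the empirical law of $x_0$. Comparing the resulting limits of $\|x^*-x_0\|^2/n$ and $\|x^*\|_1/n$ with those in [7] shows that these parameters converge to $(\alpha,\nu)$.

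## 3. THE GAUSSIAN REFERENCE CASE

Let $\mathcal A=\{|X_0+\nu Z|>\theta\}$ and $\Xi=Z\operatorname{sgn}(X_0+\nu Z)-\alpha$. Define

$$P=\alpha^2b,\qquad U=\tfrac1\delta\,\mathbb E[\Xi^21_{\mathcal A}],\qquad V=\tfrac\alpha\delta\,\mathbb E[\Xi1_{\mathcal A}],$$

$$Q(t)=(t+U)(t+b-P)+V^2.\tag{7}$$

Equation (6) gives $U\le1-\sigma^2/\nu^2<1$, and Cauchy–Schwarz gives $V^2\le UP$. Hence $Q(-1)>0$ and $Q(0)\le Ub<b$. Since $Q(0)$ is the product of the roots, each of $(-\infty,-\sqrt b]$ and $[\sqrt b,\infty)$ contains at most one root, counted with multiplicity.

If $Q(\sqrt b)<0$, let $t_+$ be the root above $\sqrt b$, and otherwise let $t_+=\sqrt b$. If $Q(-\sqrt b)<0$, let $t_-$ be the root in $(-1,-\sqrt b)$, and otherwise let $t_-=-\sqrt b$. Set

$$\ell_\pm\triangleq\Lambda(t_\pm)>0.$$

Our goal is the following convergence in probability:

$$\big(\lambda^T_{\min},\lambda^T_2,\lambda^T_{|T|-1},\lambda^T_{\max}\big)\to\big(\ell_-,(1-\sqrt b)^2,(1+\sqrt b)^2,\ell_+\big).\tag{8}$$

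Exact solutions do not survive a change of matrix, so we work with approximate ones.

**Definition.** A *certificate* for $A$ is a random pair $(x,g)$ with $g\in\partial\|x\|_1$ such that, with $z=A(x_0-x)+e$:

1. $x$ and $z$ are tame;
2. $A^Tz\approx\gamma g$;
3. the empirical law of $w=x+\theta g$ tends weakly, in probability, to that of $X_0+\nu Z$.

A certificate may use additional randomness. Its support is $\operatorname{supp}(x)=\{j:|w_j|>\theta\}$, so $|\operatorname{supp}(x)|/m\to b$. Since $X_0+\nu Z$ has a bounded density, for every $\varrho>0$,

$$\#\{j:\big||w_j|-\theta\big|\le\varrho\theta\}\le(C\varrho+o_P(1))\,n.\tag{9}$$

In particular, (9) bounds the number of $j$ with $x_j=0$ and $|g_j|\ge1-\varrho$.

**Theorem 2.** *The Gaussian matrix $G$ has a certificate whose support $T$ satisfies (8).*

*Proof. Step 1: the certificate.* Let $\chi^2$ be an independent chi-square variable with $m$ degrees of freedom, and put $e'=\sigma\chi e/\|e\|$, so that $e'\approx e$. Let $x$ solve (1) with noise $e'$. It is almost surely unique [16]. Let $z'$ be its residual and $g=G^Tz'/\gamma$.

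Multiplying $G$ and $e'$ by an independent Haar orthogonal matrix produces the model of Theorem 1 without changing $x$, $g$, $\|z'\|$ or $G^TG$. Thus $x$ is tame and property 3 holds. The law of $z'$ is invariant under rotations fixing $e$. So $z'$ is an $O_P(1)$ multiple of $e$ plus a uniformly oriented vector in $e^\perp$ of norm $O_P(\sqrt n)$, and is tame. Hence $(x,g)$ is a certificate. It remains to prove (8) for $T=E$ in the model of Theorem 1.

*Step 2: conditioning.* As in [17], we condition on the support and signs. Fix a set $T$ of size $1\le p<m$ and $s\in\{\pm1\}^p$. The vector $\xi=y-G_Tx_{0,T}$ is independent of $G_T$ and has law $\mathcal N(0,\varsigma^2I)$, where $\varsigma^2=\sigma^2+\|x_{0,T^c}\|^2/m$. Put

$$W=G_T^TG_T,\quad h=W^{-1}(G_T^T\xi-\gamma s),\quad z=\xi-G_Th,\quad D=\|z\|^2.$$

Up to a null set, the solution has support $T$ and signs $s$ exactly when $x_{0,T}+h$ has signs $s$ and $\|G_{T^c}^Tz\|_\infty\le\gamma$.

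Given $(G_T,\xi)$, the vector $G_{T^c}^Tz$ is Gaussian. Its mean is a fixed vector times $\xi^Tz=D+\gamma s^Th$, and its covariance is a fixed matrix times $D$. So the conditional probability of selecting $(T,s)$ depends only on $(h,D)$. Given $(h,D)$, selection therefore does not alter the law of $W$.

Given $G_T$, the variables $h$ and $D$ are independent, with

$$h\sim\mathcal N(-\gamma W^{-1}s,\varsigma^2W^{-1}),\qquad D\sim\gamma^2s^TW^{-1}s+\varsigma^2\chi^2_{m-p}.$$

Multiply these two densities by the Wishart density of $W$. The terms $s^TW^{-1}s$ in the exponents cancel. With

$$v=\frac{\gamma s}{\sqrt D},\qquad u=\frac h{\sqrt{m\varsigma^2+\|h\|^2}},\qquad\Sigma=I-uu^T,$$

the density of $W$ given $(h,D)$ is proportional to

$$(\det W)^{\frac{m-p}2}\,(1-v^TW^{-1}v)^{\frac{m-p-2}2}\,e^{-\frac m2\operatorname{tr}(\Sigma^{-1}W)}$$

on $\{W\succ vv^T\}$. By the matrix determinant lemma, $W_0=W-vv^T$ has density proportional to

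$$(1+v^TW_0^{-1}v)\,(\det W_0)^{\frac{m-p}2}\,e^{-\frac m2\operatorname{tr}(\Sigma^{-1}W_0)}.\tag{10}$$

Without its first factor, (10) is the Wishart density with $m+1$ degrees of freedom and scale $\Sigma/m$.

On the selection event, $m\varsigma^2+\|h\|^2=m\sigma^2+\|x^*-x_0\|^2$. Theorem 1 thus gives

$$(p/m,\ \|v\|^2,\ \|u\|^2,\ u^Tv)\to(b,P,U,V)$$

in probability. It suffices to treat deterministic parameters with these limits.

Under the Wishart law, $v^TW_0^{-1}v$ is distributed as $m\,v^T\Sigma^{-1}v/\chi^2_{m-p+2}$, which has bounded second moment. The first factor of (10) is also at least one. By Cauchy–Schwarz, events of vanishing Wishart probability have vanishing probability under (10). We may therefore take

$$W=\Sigma^{1/2}W_1\Sigma^{1/2}+vv^T,$$

with $W_1$ Wishart of scale $I/m$.

*Step 3: the outliers.* We use the determinant method for finite-rank perturbations [18]. Fix $\lambda=\Lambda(t)>0$ with $t$ real and $|t|>\sqrt b$. The matrix $W-\lambda I$ is congruent to

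$$W_1-\lambda I+\tilde v\tilde v^T-\lambda\tilde u\tilde u^T,\qquad\tilde v=\Sigma^{-1/2}v,\quad\tilde u=\Sigma^{-1/2}u.\tag{11}$$

Here $\|\tilde v\|^2\to P+V^2/(1-U)$, $\|\tilde u\|^2\to U/(1-U)$ and $\tilde u^T\tilde v\to V/(1-U)$. By rotation invariance and Section 2.2, $a^T(W_1-\lambda I)^{-1}a'-\Gamma(\lambda)a^Ta'\to0$ for bounded deterministic $a,a'$. Consequently, the determinant of (11) divided by $\det(W_1-\lambda I)$ tends to

$$\frac{(1+\Gamma P)\big(1-U(1+\lambda\Gamma)\big)+\Gamma V^2(1+\lambda\Gamma)}{1-U}=\frac{Q(t)}{(1-U)\,t\,(t+b)},$$

where we used (4) and $1+\lambda\Gamma=-1/t$. The last denominator is positive.

For any $\lambda>0$, (11) shows that the numbers of eigenvalues of $W$ and $W_1$ below $\lambda$ differ by at most one. This gives the two middle limits in (8). Outside the Marchenko–Pastur interval, $W_1-\lambda I$ is definite w.h.p. So w.h.p. $W$ has one eigenvalue beyond $\lambda$ if $Q(t)<0$, and none if $Q(t)>0$. Since $\Lambda$ is increasing on both half-lines $|t|>\sqrt b$, the outer limits follow. ∎

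## 4. ASYMPTOTIC EQUIVALENCE OF SENSING MATRICES

The next result lets us change the law of a matrix while keeping its action on a few vectors. The vectors may depend on the matrix in any way, provided they and their images are tame.

**Theorem 3.** *Let $A$ be admissible. Let $X,Y$ be random matrices with fixed numbers of columns such that $X$, $AX$, $Y$ and $A^TY$ are tame. For any other admissible law there is, on an enlarged probability space, a matrix $A'$ with that law such that*

$$A'X\approx AX,\qquad A'^TY\approx A^TY.$$

*Proof.* Fix $\eta>0$ and a finite set of real numbers. Let $\Omega$ consist of all tuples $\omega=(\mathsf X,\mathsf Y,\hat{\mathsf X},\hat{\mathsf Y})$ that have the shapes of $(X,Y,AX,A^TY)$ and entries in this set. Then $|\Omega|\le e^{Cn}$. For a matrix $B$ and nonempty $\mathcal S\subseteq\Omega$, put

$$H_\omega(B)=\|B\mathsf X-\hat{\mathsf X}\|_F^2+\|B^T\mathsf Y-\hat{\mathsf Y}\|_F^2,\qquad\Psi_{\mathcal S}(B)=\min_{\omega\in\mathcal S}\sqrt{H_\omega(B)/n}.$$

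We first show that, uniformly in $\mathcal S$,

$$\mathbb P(\Psi_{\mathcal S}(A)\le\eta)\le\mathbb P(\Psi_{\mathcal S}(A')\le4\eta)+o(1).\tag{12}$$

*Step 1: smoothing.* The function $\Psi_{\mathcal S}$ is Lipschitz in operator norm, uniformly in $\mathcal S$ and $n$. Choose truncations $B,B'$ of $A,A'$ that w.h.p. change it by at most $\eta$. Let

$$f(B)=-\frac1{\mu n}\log\sum_{\omega\in\mathcal S}e^{-\mu H_\omega(B)},$$

with the constant $\mu$ so large that $\Psi_{\mathcal S}^2-\eta^2\le f\le\Psi_{\mathcal S}^2$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 below $4\eta^2$ and to 0 above $8\eta^2$. Then (12) follows from

$$|\mathbb E\varphi(f(B))-\mathbb E\varphi(f(B'))|\le Cn^{-1/2}.\tag{13}$$

Write $\langle\cdot\rangle$ for the average over $\mathcal S$ with weights proportional to $e^{-\mu H_\omega}$. Let $r_i$ be row $i$ of $B\mathsf X-\hat{\mathsf X}$, and $r'_j$ row $j$ of $B^T\mathsf Y-\hat{\mathsf Y}$. With $\partial=\partial/\partial B_{ij}$, we have $|\partial H_\omega|\le C(\|r_i\|+\|r_j'\|)$, $|\partial^2H_\omega|\le C$ and $\partial^3H_\omega=0$. Hence

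$$|\partial^3(\varphi\circ f)|\le\frac Cn\big\langle1+\|r_i\|^4+\|r_j'\|^4\big\rangle.\tag{14}$$

*Step 2: a moment bound.* We claim that $\mathbb E\langle\|r_i\|^4\rangle\le C$ whenever $B$ has independent centered entries bounded by a constant times $n^{-1/2}$. The same bound for $r'_j$ follows by transposition.

Let $a$ be row $i$ of $B$, and let $B^0$ be $B$ with that row set to zero. Viewing rows as column vectors, we have $H_\omega=H^0_\omega+\|r_i\|^2+\Delta$, where $H^0_\omega$ does not involve $a$ and

$$\Delta=2a^T\big((B^0)^T\mathsf Y-\hat{\mathsf Y}\big)\mathsf Y_i+\|a\|^2\|\mathsf Y_i\|^2.$$

For each fixed $\omega$, Hoeffding's lemma gives

$$\mathbb E_a\|r_i\|^4\le C,\qquad\mathbb E_ae^{\mu|\Delta|}\le e^{C(1+\|B^0\|^2)}.\tag{15}$$

Let $\langle\cdot\rangle_0$ be the average defined by $H^0$, whose weights are independent of $a$. By Jensen's inequality,

$$\langle e^{\mu\|r_i\|^2}\rangle=\frac{\langle e^{-\mu\Delta}\rangle_0}{\langle e^{-\mu\|r_i\|^2-\mu\Delta}\rangle_0}\le\langle e^{\mu|\Delta|}\rangle_0^2\;e^{\mu\langle\|r_i\|^2\rangle_0}.$$

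The function $\psi(s)=(1+\log s)^2$ is increasing and concave for $s\ge1$. Thus

$$\mu^2\langle\|r_i\|^4\rangle\le\psi\big(\langle e^{\mu\|r_i\|^2}\rangle\big)\le8\psi\big(\langle e^{\mu|\Delta|}\rangle_0\big)+2\mu^2\langle\|r_i\|^4\rangle_0.$$

By concavity and (15), the expectation over $a$ is at most $C(1+\|B^0\|^4)$. The standard net bound gives $\mathbb E\|B^0\|^4\le C$, which proves the claim.

Now replace the entries of $B$ by those of $B'$ one at a time. Expand $\varphi\circ f$ to second order in the current entry about zero, with integral remainder. The polynomial terms have equal expectations, because the first two moments agree. The claim applies to every matrix in the remainder, so by (14) each replacement costs $O(n^{-5/2})$. Summing over $mn$ entries proves (13), and hence (12).

*Step 3: the coupling.* Clip and round the entries of $(X,Y,AX,A^TY)$ to obtain a random $\omega\in\Omega$. By tameness, the finite set can be chosen so that, for large $n$ and with probability at least $1-\eta$, the rounding error has norm at most $\eta\sqrt n$ and $H_\omega(A)\le\eta^2n$. By (12), for large $n$ and every $\mathcal S$,

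$$\mathbb P(\omega\in\mathcal S)\le\mathbb P\big(H_{\omega'}(A')\le16\eta^2n\text{ for some }\omega'\in\mathcal S\big)+2\eta.$$

This is Hall's marriage condition with deficiency $2\eta$. By Strassen's theorem [19], $\omega$ and $A'$ have a coupling in which $H_\omega(A')\le16\eta^2n$ with probability at least $1-2\eta$. (Here the theorem reduces to finite max-flow min-cut, after classifying matrices by the subset of $\Omega$ with which they are compatible.)

Draw $A'$ from its conditional law given $\omega$. With probability at least $1-C\eta$, both $\|(A'-A)X\|_F$ and $\|(A'-A)^TY\|_F$ are at most $C\eta\sqrt n$, where now $C$ does not depend on $\eta$. Letting $\eta\to0$ slowly with $n$ completes the proof. ∎

To apply Theorem 3 to singular vectors, we must show that they are tame. We begin with two stability facts.

**Lemma 1.** *(a) Consider any instance of (1). Let $g\in\partial\|x\|_1$ and $r=A^T(y-Ax)-\gamma g$. If $F(x')\le F(x)$, then*

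$$\tfrac12\|A(x'-x)\|^2+\gamma\sum_j(1-|g_j|)|x'_j|\le\|r\|\,\|x'-x\|.\tag{16}$$

*(b) Two certificates $(x,g)$ and $(x',g')$ for the same admissible matrix satisfy $\operatorname{supp}(x)\approx\operatorname{supp}(x')$.*

*Proof.* Part (a) follows from the identity

$$F(x')-F(x)=\tfrac12\|A(x'-x)\|^2+\gamma(\|x'\|_1-g^Tx')-r^T(x'-x).$$

For (b), we have $\gamma(g-g')\approx-A^TA(x-x')$ and $(g-g')^T(x-x')\ge0$. So $A(x-x')\approx0$ and $g\approx g'$. If $j$ lies in the first support but not the second, then either $|g_j-g'_j|\ge\varrho$, or $x'_j=0$ and $|g'_j|\ge1-\varrho$. Apply (9), let $\varrho\to0$, and exchange the two certificates. ∎

**Theorem 4.** *Let $(x,g)$ be a certificate for an admissible $A$, and let $T\approx\operatorname{supp}(x)$ be a random set. Let $v$ be any unit eigenvector of $A_T^TA_T$, extended by zeros. Then $\sqrt n\,v$ and $\sqrt n\,Av$ are tame.*

*Proof.* We verify (2) through the resolvent, as is standard for matrices with independent entries [20]. The obstacle is that $T$ depends on every entry. We overcome it by showing that $T$ can be predicted, up to a small error, without any given small set of rows or columns.

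*Step 1: resolvent blocks.* Fix $\eta\in(0,1)$. Choose a truncation $B$ such that, w.h.p., $B_T^TB_T$ and $B_TB_T^T$ are within $\eta$ of $A_T^TA_T$ and $A_TA_T^T$ in operator norm. Let $\lambda$ be the eigenvalue of $v$. There is a fixed finite set $\mathcal Z$ of points with imaginary part $\eta$ that w.h.p. contains a $\zeta$ with $\lambda\le\operatorname{Re}\zeta\le\lambda+\eta$. Put

$$R=(B_T^TB_T-\zeta I)^{-1},\qquad R'=(B_TB_T^T-\zeta I)^{-1}.$$

Then $\|R^{-1}v_T\|\le3\eta$ and $\|R'^{-1}Av\|\le3\eta\|Av\|$, with $\|Av\|^2=\lambda\le|\zeta|$. We also have $RR^*=\eta^{-1}\operatorname{Im}R$, and likewise for $R'$. So every column set $J\subseteq T$ and row set $L$ satisfy

$$\|v_J\|^2\le9\eta\|R_{JJ}\|,\qquad\|(Av)_L\|^2\le9\eta\|\zeta R'_{LL}\|.\tag{17}$$

It suffices to find $\epsilon>0$ such that, with probability at least $1-\eta-o(1)$, the two norms on the right are bounded independently of $\eta$ for all $|J|,|L|\le\epsilon n$ and $\zeta\in\mathcal Z$.

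*Step 2: predicting $T$.* Choose $K$ with $\mathbb P(\|x\|>K\sqrt n)\le\eta/2$ for large $n$. Let $A^{LJ}$ be $A$ with rows $L$ and columns $J$ set to zero. Let $x^{LJ}$ minimize (1), with matrix $A^{LJ}$ and data $A^{LJ}x_0+e$, over the ball of radius $K\sqrt n$ about the origin. For $\varrho>0$ define

$$g^{LJ}=\gamma^{-1}(A^{LJ})^T\big(A^{LJ}(x_0-x^{LJ})+e\big),\qquad T^{LJ}=\{j:|g^{LJ}_j|>1-\varrho\}.$$

These depend only on the entries outside rows $L$ and columns $J$.

Put $d=x_0-x$ and $z=Ad+e$. For the modified instance, the vector $r$ of Lemma 1(a) at $(x,g)$ satisfies, w.h.p.,

$$\|r\|\le\|A^Tz-\gamma g\|+C\big(\|d_J\|+\|(Ad)_L\|+\|z_L\|+\|(A^Tz)_J\|\big).$$

The vectors $d$, $Ad$, $z$ and $A^Tz$ are tame. When $\|x\|\le K\sqrt n$, inequality (16) gives

$$\gamma\|g^{LJ}-g\|\le\|r\|+2\|A\|\big(K\sqrt n\,\|r\|\big)^{1/2}.$$

Thus for each $\varrho$ there is $\epsilon\in(0,\varrho]$ such that, with probability at least $1-\eta-o(1)$, we have $\|g^{LJ}-g\|^2\le\varrho^3n$ for all $|J|,|L|\le\epsilon n$. Then at most $\varrho n$ coordinates differ by $\varrho$ or more. By (9), with the same probability bound,

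$$|T\triangle T^{LJ}|\le C_1\varrho n\quad\text{for all }|J|,|L|\le\epsilon n,\tag{18}$$

where $C_1$ does not depend on $\varrho$ or $\epsilon$.

*Step 3: a union bound.* Fix $J$ and condition on the columns outside $J$. Consider any $T'\subseteq J^c$ with $|T'\triangle T^{\emptyset J}|\le(C_1+1)\varrho n$. The matrix $M=(B_{T'}B_{T'}^T-\zeta I)^{-1}$ is now fixed, and $\|M\|\le1/\eta$. For a real unit vector $a$, the entries of $B_Ja$ are independent and centered, with variance $1/m$ and sub-Gaussian norm $O(m^{-1/2})$. The Hanson–Wright inequality [21] gives, for any $\vartheta>0$,

$$\mathbb P\big(|a^TB_J^TMB_Ja-m^{-1}\operatorname{tr}M|>\vartheta\big)\le4e^{-cn}.$$

The constant $c$ depends on $\vartheta$, $\eta$ and the truncation, but not on $\varrho$ or $\epsilon$.

Let $a$ range over a $1/4$-net of size at most $9^{|J|}$. If $\varrho$ is small enough and $\epsilon\le\varrho$, there are at most $e^{cn/2}$ choices of $(J,T',a,\zeta)$ for large $n$. Treating real and imaginary parts separately, we obtain w.h.p., for all these choices,

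$$\|B_J^TMB_J-(m^{-1}\operatorname{tr}M)I\|\le4\vartheta.\tag{19}$$

By (18), this covers $T'=T\setminus J$. For that set, the Schur complement formula reads

$$R_{JJ}=-\zeta^{-1}(I+B_J^TMB_J)^{-1}.$$

Write $\zeta=\Lambda(t)$ as in (4). A perturbation of rank at most $\epsilon n$ changes a normalized resolvent trace by $O(\epsilon/\eta)$. So (5) gives

$$m^{-1}\operatorname{tr}M=b\Gamma(\zeta)-\frac{1-b}\zeta+O(\epsilon/\eta)+o_P(1)=-\frac1{1+t}+O(\epsilon/\eta)+o_P(1).$$

If $\vartheta$ and $\epsilon$ are small enough in terms of $\eta$, it follows that $\|R_{JJ}\|\le2/|t+b|\le2/(\sqrt b-b)$.

For rows, condition on the rows outside $L$ and let $T'$ range over the sets within $C_1\varrho n$ of $T^{L\emptyset}$. Let $N$ and $N_0$ consist of the rows of $B_{T'}$ inside and outside $L$, and put $M=(N_0^TN_0-\zeta I)^{-1}$. The same union bound gives (19) with $NMN^T$ in place of $B_J^TMB_J$. For $T'=T$,

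$$\zeta R'_{LL}=-(I+NMN^T)^{-1},\qquad1+m^{-1}\operatorname{tr}M=\frac t{t+b}+O(\epsilon/\eta)+o_P(1).$$

Hence $\|\zeta R'_{LL}\|\le2|t+b|/|t|\le4$.

The constants are chosen in the order $\eta$, truncation, $\vartheta$, $\varrho$, $\epsilon$. Both bounds are independent of $\eta$, so (17) proves the theorem. ∎

## 5. LIMITING SPECTRUM OF THE SELECTED COLUMNS

We can now prove the main result.

**Theorem 5.** *Assume (A1) and (A2). W.h.p., Problem $\ell_1$-LS has a unique solution. Its support $E$ satisfies $|E|/m\to b$ and (8). In particular,*

$$\lambda^E_{\min}\to\ell_-,\qquad\lambda^E_{\max}\to\ell_+,\qquad\kappa_E\to\ell_+/\ell_-$$

*in probability, for every admissible entry law. For any deterministic $\epsilon_n\to0$, the convergence (8) is uniform over all $T$ with $|T\triangle E|\le\epsilon_nn$.*

*Proof.* The assertions concern only the law of $A$, so we may construct $A$ as we wish.

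*Step 1: from $G$ to $A$.* Let $(x,g)$ be the certificate of Theorem 2, with residual $z$ and support $T_0$. Let $v_1,\dots,v_4$ be orthonormal eigenvectors for the two smallest and two largest eigenvalues of $G_{T_0}^TG_{T_0}$. By Theorem 4, we may apply Theorem 3 to

$$X=[\,x_0-x,\ \sqrt n\,v_1,\dots,\sqrt n\,v_4\,],\qquad Y=z.$$

This produces a matrix $A$ with the required law, for which $(x,g)$ is a certificate and $\|Av_i-Gv_i\|=o_P(1)$.

Let $T\approx T_0$ be any random set. By tameness, zeroing the entries of $v_i$ outside $T$ changes it by $o_P(1)$. The Courant–Fischer theorem, applied to these restricted vectors, gives for $A$

$$\begin{aligned}\lambda^T_{\min}&\le\ell_-+o_P(1),&\quad\lambda^T_2&\le(1-\sqrt b)^2+o_P(1),\\ \lambda^T_{\max}&\ge\ell_+-o_P(1),&\quad\lambda^T_{|T|-1}&\ge(1+\sqrt b)^2-o_P(1).\end{aligned}\tag{20}$$

*Step 2: from $A$ to a new Gaussian matrix.* Repeat the construction, starting from $A$, its certificate $(x,g)$, and the four extreme eigenvectors of $A_T^TA_T$. Theorems 4 and 3 give a Gaussian matrix $G'$ that has $(x,g)$ as a certificate and agrees with $A$ on these eigenvectors up to $o_P(1)$.

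By Theorem 2, $G'$ also has a certificate whose support $T'$ satisfies (8). Lemma 1(b) gives $T'\approx T_0\approx T$. By Courant–Fischer again, up to $o_P(1)$, the two smallest eigenvalues for $(G',T')$ are at most those for $(A,T)$, and the two largest are at least those for $(A,T)$. These are the reverse inequalities to (20). Hence (8) holds for $A$ and every random $T\approx T_0$.

*Step 3: the exact solution.* Let $x'$ minimize $F$ over the ball of radius $\sqrt n$ centered at $x$, and put $d=x'-x$. By (16), $Ad\approx0$, and there is a deterministic $\varrho_n\to0$ with $\sum_j(1-|g_j|)|x'_j|\le\varrho_n^3n$ w.h.p. Let

$$T=\{j:|g_j|>1-\varrho_n\}\cup\{j:|x'_j|>\varrho_n\}.$$

Then $T\supseteq T_0$, and $T\approx T_0$ by (9). Outside $T$ we have $|d_j|\le\varrho_n$, so $A_Td_T\approx0$. Since $\lambda^T_{\min}\to\ell_->0$, we conclude that $d\approx0$. Thus w.h.p. $x'$ is interior to the ball, and by convexity it is a global minimizer $x^*$.

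Put $g^*=A^T(y-Ax^*)/\gamma$ and $w^*=x^*+\theta g^*$. Then $w^*\approx x+\theta g$. By (9), the sets

$$E=\{j:|w^*_j|>\theta\},\qquad\bar E=\{j:|g^*_j|=1\}=\{j:|w^*_j|\ge\theta\}$$

both satisfy $E\approx T_0\approx\bar E$. So $A_{\bar E}$ has full column rank w.h.p. All minimizers share one residual and are supported in $\bar E$, so the minimizer is unique. Finally, apply the conclusion of Step 2 to the set within $\epsilon_nn$ of $E$ that has the largest deviation in (8). ∎

**Remarks on Theorem 5**

Substituting the solution's sparsity into the classical Bai–Yin law gives the right limit of $\kappa_E$ exactly when $Q(\sqrt b)\ge0$ and $Q(-\sqrt b)\ge0$. Otherwise it underestimates the limit.

Property (18) separates Problem $\ell_1$-LS from the selection rule in the introduction, which can be changed completely by altering one row.

The theorem gives no speed of convergence in $n$. It does not cover $\sigma=0$ or structured operators such as the deconvolution matrices in [1].

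## 6. PRACTICAL CONSIDERATIONS FOR I-ISTA

For $\tau>0$ and $0\le\beta<1$, let $\rho(\lambda)$ be the largest modulus of a root $s$ of $s^2-(1+\beta-\tau\lambda)s+\beta=0$. The local rate used in [1] is $q(\tau,\beta)=\max_i\rho(\lambda_i^E)$.

**Corollary 1.** *Assume (A1). Let $x_0$ satisfy (A2), and let $e\sim\mathcal N(0,\sigma^2I)$ be independent of $A$, with $\sigma>0$. W.h.p., strict complementarity holds, and every convergent run of (3) satisfies $\limsup_k\|x^k-x^*\|^{1/k}\le q(\tau,\beta)$. For fixed $\tau,\beta$,*

$$q(\tau,\beta)\to\max\{\rho(\ell_-),\rho(\ell_+)\}\quad\text{in probability}.$$

*Proof.* W.h.p. $A_{\bar E}$ has full column rank, and then

$$x^*_{\bar E}=(A_{\bar E}^TA_{\bar E})^{-1}(A_{\bar E}^Ty-\gamma g^*_{\bar E}).$$

Given $A$, a zero coordinate in this vector confines $y$ to finitely many hyperplanes, which has probability zero. So $E=\bar E$ w.h.p., which is strict complementarity.

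The limit of a convergent run is a fixed point of (3), and hence equals $x^*$. The argument of $S_{\tau\gamma}$ tends to $x^*+\tau\gamma g^*$, whose magnitude is above $\tau\gamma$ on $E$ and below it elsewhere. Eventually the error vanishes outside $E$ and obeys the linear heavy ball recursion on $E$, whose spectral radius is $q(\tau,\beta)$.

Since $\rho$ is a continuous nondecreasing function of $|1+\beta-\tau\lambda|$, its maximum over the spectrum occurs at an extreme eigenvalue. Theorem 5 gives the limit. ∎

The parameters recommended in [1] can now be evaluated before the matrix is drawn. Solve (6), compute $\ell_\pm$ from (7), and put $\bar\lambda=(1+\delta^{-1/2})^2$. For every admissible law, the values $\tau^*$ and $\beta^*$ of [1] converge in probability to

$$\tau_\infty=\frac2{\bar\lambda+\ell_-},\qquad\beta_\infty=\max\bigg\{\Big(\frac{\sqrt{\ell_+}-\sqrt{\ell_-}}{\sqrt{\ell_+}+\sqrt{\ell_-}}\Big)^2,\ \big(1-\sqrt{\tau_\infty\ell_-}\big)^2\bigg\}.\tag{21}$$

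This is a statement about local rates. The global guarantee quoted in [1] requires $\beta<1/3$.

## 7. EXAMPLES

The numbers below are rounded evaluations of the limiting formulas, not simulations.

**Example 1** *(no outliers).* Take the parameters of the Rademacher experiment in [1]. These are $\delta=1/2$, $\sigma=0.01$ and $\gamma=10^{-3}$, with $X_0$ standard normal with probability $0.1$ and zero otherwise. Then $\alpha\simeq0.82$, $b\simeq0.94$ and $Q(\pm\sqrt b)>0$. The limit of $\kappa_E$ is about $4\times10^3$, and $\beta_\infty\simeq0.96$.

**Example 2** *(two outliers).* Take $\delta=0.1$, and let $X_0=\pm10$ with total probability $0.017$ and zero otherwise. Choose $\sigma$ and $\gamma$ so that (6) holds with $(\alpha,\nu)=(2,1)$. This gives $\sigma\simeq0.191$, $\gamma\simeq0.765$ and

$$b\simeq0.617,\quad P\simeq2.469,\quad U\simeq0.963,\quad V\simeq-0.346.$$

The roots of $Q$ are $-0.920$ and $1.809$, while $\sqrt b\simeq0.786$.

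| Limit | Fixed set of the same size | Selected set $E$ |
|---|---|---|
| Smallest eigenvalue | 0.046 | 0.026 |
| Largest eigenvalue | 3.19 | 3.77 |
| Condition number | 69 | 143 |

**Discussion of the Examples:** In Example 2, selection doubles the condition number, and it does so equally for Gaussian entries, random signs and every other admissible law. Tuning by (21) gives a limiting local rate of $0.945$. Using the Marchenko–Pastur endpoints in (21) instead gives $0.974$, which corresponds to more than twice as many iterations per digit of accuracy.
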